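# The Value of Adaptivity under Signed Budget Uncertainty

Claude

*Autonomous unpublished manuscript*

Signed budget uncertainty sets bound each uncertain coefficient and the sums of the coefficients over $K$ given subsets. Their robust counterparts treat all decisions as simultaneous. We determine how much a deterministic policy gains by taking binary decisions sequentially, when a coefficient can be observed only after its variable has been fixed. Static solutions are optimal for all data if and only if the subsets form a laminar family. For arbitrary subsets and nonnegative costs, we find the largest ratio between the static and adaptive optimal values up to constant factors. It is $\Theta(K)$ if only the selected coefficients are observed, $\Theta(K\log K)$ if all coefficients are observed in a prescribed order, and $\Theta(2^K)$ if all are observed in an order chosen by the policy. If the sums have only upper bounds, it is $(1+o(1))\ln K$ in all three cases. No bound depends on the number of coefficients or stages. The linear bound follows from a more general theorem. With nonnegative costs and only the selected coefficients observed, an $L$-level laminar set of any size, intersected with any closed convex constraint on $K\ge1$ linear forms, has ratio $O(K+\log(L+1))$.

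*Key words:* Robust Optimization, Signed Budget Uncertainty, Adaptivity Gap, Laminar Families, Lewis Weights

---

## 1. Introduction

Many binary decisions are carried out over time. Projects are started, suppliers are contracted, and facilities are opened one after another, and the cost of each becomes known after the commitment. If the uncertainty set links the costs, every observation restricts what can happen later. A static robust solution ignores this information, whereas an optimal adaptive policy solves a game with as many rounds as there are variables.

Bertsimas, de Moor, den Hertog, and Donnini (2026) study *signed budget uncertainty*, in which the links are lower and upper bounds on sums of coefficients. For binary variables and a laminar family of $K$ aggregate sets, they obtain a robust counterpart (RC) with $O(K)$ additional variables and constraints. Building on Goerigk and Lendl (2021) and Yaman (2023), they also reduce a problem with one uncertain constraint to $2^K$ nominal problems. They ask how far laminarity can be relaxed. Their results concern the static problem. Since aggregate bounds are what makes past costs informative, we ask when the static problem is the right one to solve.

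Static solutions are known to be optimal under constraint-wise uncertainty (Ben-Tal et al. 2004), which excludes a budget shared between stages. Guarantees based on the symmetry of the uncertainty set (Bertsimas and Goyal 2010, Bertsimas et al. 2011) deteriorate linearly with the dimension already for a simplex. Decision-dependent observations are modeled by Vayanos et al. (2020). The closest work to ours is Goerigk et al. (2022), which introduces a two-stage problem with a shared budget and costs revealed after each decision. It gives algorithms and hardness results for a single budget and shows that the problem becomes easy when the budget bounds the unscaled sum of the deviations.

We allow any number of stages and any family of aggregate sets, and we study the *adaptivity gap*, the ratio of the static to the adaptive optimal value. Table 1 gives the answer.

**Table 1** Largest adaptivity gap with $K$ aggregate sets and nonnegative costs.

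| Aggregate sets | Selected coefficients observed | All observed, prescribed order | All observed, chosen order |
|---|---|---|---|
| Laminar | $1$ | $1$ | $1$ |
| Arbitrary, upper bounds only | $(1+o(1))\ln K$ | $(1+o(1))\ln K$ | $(1+o(1))\ln K$ |
| Arbitrary | $\Theta(K)$ | $\Theta(K\log K)$ | $\Theta(2^K)$ |

We make three contributions.

- We characterize the compact uncertainty sets for which adaptivity never helps. Among aggregate families, exactly the laminar ones have this property for all data. The methods of Bertsimas et al. (2026) therefore solve the multistage problem exactly.
- We bound the gap for overlapping two-sided constraints. The main result, Theorem 3, covers a hierarchy of any size together with $K$ arbitrary linear constraints, when only selected coefficients are observed.
- We give matching lower bounds for every entry of Table 1.

The upper bounds view the adversary as an online algorithm. The first row of the table rests on the classical theory of greedy vectors (Edmonds 1970, Shapley 1971, Ichiishi 1981). The second adapts online packing arguments of Buchbinder and Naor (2009) and Tröbst and Udwani (2024). Those arguments do not cover the third row, where raising one coefficient may force changes in others that have already been revealed. There we show that the adversary can prepare a reserve in the unrevealed coefficients, using a theorem of Lewis (1978) and the entropy method for coin weighing (Erdős and Rényi 1963).

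*Outline* Section 2 defines the model. Section 3 treats laminar families, Section 4 treats overlapping families, and Section 5 lists open questions. The proofs are in the appendices.

*Notation* We write $[n]=\{1,\dots,n\}$, $a(S)=\sum_{j\in S}a_j$, and $(t)_+=\max\{t,0\}$. The unit vectors are $e_j$, and $|y|$ is the sum of the entries of a nonnegative vector $y$. A binary vector $x$ is identified with its support $S$. Index $j$ is *selected* if $x_j=1$ and *rejected* if $x_j=0$.

## 2. Adaptive Robust Optimization with Signed Budget Uncertainty Sets

### 2.1. Signed Budget Uncertainty Sets

Let $\mathcal P$ be a family of nonempty subsets of $[n]$, called *aggregates*. A signed budget uncertainty set is a nonempty set

$$
\mathcal U=\{a\in\mathbb R^n \mid a_j^-\le a_j\le a_j^+,\ j\in[n],\quad a_P^-\le a(P)\le a_P^+,\ P\in\mathcal P\}. \tag{1}
$$

It has *upper bounds only* if the constraints $a(P)\ge a_P^-$ are absent. It is *laminar* if any two aggregates are disjoint or nested. A laminar set has $L$ *levels* if no index lies in more than $L$ aggregates, so $L=0$ gives a box.

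An *instance* consists of a nonempty compact set $\mathcal U$, a nonempty family $\mathcal X$ of feasible subsets of $[n]$, and a deterministic cost function $c:\mathcal X\to\mathbb R$. We assume nothing about the structure of $\mathcal X$ and $c$. With $h(S)=\max_{a\in\mathcal U}a(S)$, the static problem is

$$
z_{\rm stat}=\min_{S\in\mathcal X}\ c(S)+h(S).
$$

The instance is *nonnegative* if $c\ge0$ and the individual lower bounds satisfy $a^-\ge0$.

### 2.2. Adaptive Policies

A *policy* fixes the variables one at a time and irrevocably. Each decision is a deterministic function of the observations made so far. For every scenario $a\in\mathcal U$, the policy must end with a set $S(a)\in\mathcal X$. Its value is the supremum of $c(S(a))+a(S(a))$ over $\mathcal U$. We consider three kinds of feedback.

- *Selective feedback.* The policy chooses the order of the variables, and $a_j$ is revealed when $j$ is selected.
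- *Fixed-order feedback.* The order is $1,\dots,n$, and $a_j$ is revealed when $j$ is selected or rejected.
- *Full feedback.* The policy chooses the order, and $a_j$ is revealed when $j$ is selected or rejected.

The infimum of the value over all policies is denoted by $z_{\rm sel}$, $z_{\rm fix}$, and $z_{\rm full}$, respectively. Both $z_{\rm sel}$ and $z_{\rm fix}$ lie between $z_{\rm full}$ and $z_{\rm stat}$. Grouping decisions into stages or adding precedence constraints only restricts the policy, so our upper bounds on the gap cover these variants.

## 3. Adaptivity with Laminar Signed Budget Uncertainty Sets

The *marginal vector* of an ordering $j_1,\dots,j_n$ of $[n]$ is the vector whose entry $j_t$ equals $h(\{j_1,\dots,j_t\})-h(\{j_1,\dots,j_{t-1}\})$.

**THEOREM 1.** *For a nonempty compact set $\mathcal U\subseteq\mathbb R^n$, the following are equivalent.*

1. *$z_{\rm full}=z_{\rm stat}$ for all $\mathcal X$ and $c$.*
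2. *$z_{\rm sel}=z_{\rm stat}$ for all $\mathcal X$ and $c$.*
3. *$\mathcal U$ contains the marginal vector of every ordering.*

*Proof* See Appendix B.1. □

Laminar signed budget sets are generalized polymatroids (Frank and Tardos 1988), for which the third property is a standard fact. We include a direct argument.

**COROLLARY 1.** *If $\mathcal P$ is laminar, then $z_{\rm full}=z_{\rm fix}=z_{\rm sel}=z_{\rm stat}$ for every instance with uncertainty set (1). If $\mathcal P$ is not laminar, then for each kind of feedback there is a nonnegative instance on $\mathcal P$ with adaptivity gap at least $4/3$.*

*Proof* See Appendix B.2. □

The adversary can thus reach the static worst case of the final solution without knowing that solution in advance. It can do so in several constraints at once.

**COROLLARY 2.** *Consider the problem of minimizing $c^\top x+d^\top y$ subject to $Ax+By\le\beta$, with $x$ binary and $y$ continuous, where the rows of $A$ vary independently over laminar signed budget sets. Suppose that column $j$ of $A$ is revealed once $x_j$ is fixed, and that $y$ is chosen last. If a policy is feasible with objective value at most $v$ in every scenario, then so is some static solution $(x,y)$.*

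*Proof* See Appendix B.2. □

## 4. Adaptivity with Overlapping Aggregates

### 4.1. Upper Bounds Only

For $r\ge2$, let $\rho(r)=\ln r+\ln(1+\ln r)+3$.

**THEOREM 2.** *Suppose that (1) has upper bounds only and that $\mathcal P$ is a union of $r\ge2$ laminar families. Then every nonnegative instance satisfies $z_{\rm stat}\le\rho(r)\,z_{\rm full}$. Conversely, there are nonnegative instances with $K$ aggregates and upper bounds only whose gap is at least $\ln K-2\ln\ln K-O(1)$ under each kind of feedback.*

*Proof* See Appendix C.1. □

Any $K$ aggregates form $K$ laminar families, which gives the second row of Table 1.

### 4.2. Selective Feedback

We now allow lower bounds. In the next theorem, $K$ counts only the constraints outside the hierarchy, and these may have arbitrary real coefficients.

**THEOREM 3.** *Let $\mathcal U_L$ be a laminar signed budget set with $L\ge0$ levels. Let $W\in\mathbb R^{K\times n}$ with $K\ge1$, let $\mathcal Q\subseteq\mathbb R^K$ be closed and convex, and let*

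$$
\mathcal U=\{a\in\mathcal U_L\mid Wa\in\mathcal Q\}\neq\emptyset .
$$

*Then every nonnegative instance satisfies*

$$
z_{\rm stat}\le\big(130K+8\ln(L+1)\big)\,z_{\rm sel},
$$

*even if $Wa$ is announced to the policy before its first decision. Conversely, for every $K$ there is a nonnegative instance with uncertainty set (1), at most $K$ aggregates, and $z_{\rm stat}/z_{\rm sel}\ge K/22$.*

*Proof* See Appendices C.2 and C.3. □

Taking $L=0$ and the incidence matrix of $\mathcal P$ for $W$ gives the entry $\Theta(K)$ of Table 1.

The proof runs as follows. By the minimax theorem, the adversary may assume that the selections are drawn from a known distribution. It starts from the mean of the corresponding worst-case scenarios. Indices selected with probability at least of order $1/K$ already pay enough in this mean scenario. The other indices form a reserve: when one of them is selected, the adversary raises its coefficient and restores $Wa$ by small changes in those still unrevealed. Lewis's theorem provides a norm in which the reserve has total weight at most $K$ and remains usable until weight $1/2$ has been revealed. Since its members are rarely selected, it survives with constant probability.

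**EXAMPLE 1.** Suppose that $10{,}000$ sites are grouped into provinces, regions, and a country, and that bounds are also known for the totals over all urban sites and all coastal sites. Then Theorem 3 applies with $L=3$ and $K=2$, whatever the number of provinces and regions.

### 4.3. Fixed-Order Feedback

When rejected coefficients are observed, information is free, and Theorem 3 fails. For instance, take coefficients $s_i,t_i\in[0,1]$, $i\in[N]$, with the laminar constraints $s_i+t_i=1$ and the single additional constraint $\sum_it_i=1$. If exactly one $t_i$ must be selected, the static value is $1$. A policy that first rejects all $s_i$ pays at most $1/N$. A nearly linear bound still holds when all aggregates are counted.

**THEOREM 4.** *Every nonnegative instance with uncertainty set (1) and at most $K$ aggregates satisfies $z_{\rm stat}\le448K\ln(6K)\,z_{\rm fix}$. For every $K\ge3$, some such instance has $z_{\rm stat}/z_{\rm fix}\ge\frac K8\lfloor\log_2(K-1)\rfloor$.*

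*Proof* See Appendix C.4. □

The order $K\log K$ comes from coin weighing, where $K$ subset sums can identify about $\frac12K\log_2K$ unknown bits. Here the aggregates let the policy estimate that many coefficients, each just before it has to decide on it.

### 4.4. Full Feedback

**THEOREM 5.** *Every nonnegative instance with uncertainty set (1) and at most $K$ aggregates satisfies $z_{\rm stat}\le(2^K-1)\,z_{\rm full}$, where $K\ge1$. For every $K\ge1$, some such instance has $z_{\rm stat}/z_{\rm full}\ge2^{K-1}$.*

*Proof* See Appendix C.5. □

A policy that controls the order can perform a binary search, using each aggregate to discard the more expensive half of its remaining options.

The large gaps in this section require asymmetric data. If $\mathcal U\subseteq\mathbb R^n_+$ is symmetric about a point $\bar a$ and convex, then $h(S)\le2\bar a(S)$, so the gap is at most $2$ whenever $c\ge0$.

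## 5. Conclusions

When binary decisions precede the observation of their coefficients, laminarity is exactly the condition on the aggregates under which the static RC always solves the multistage problem. Without it, and with nonnegative costs, the loss is bounded in terms of the number of aggregates alone. Its order ranges from logarithmic to exponential, depending on the presence of lower bounds and on the feedback.

We have not optimized the constants. We do not know whether the term $\ln(L+1)$ in Theorem 3 is necessary. Randomized policies, general integer decisions, and coefficients observed directly before their own decision lie outside our model.

## Appendix A: Auxiliary Results

### A.1. Scenario Rules

Fix a kind of feedback. A *record* $\sigma$ is the chronological list of those decisions $(j,x_j)$ that trigger an observation. It determines the selected set $S_\sigma$. Let $\Omega$ be the finite set of all records that the feedback model permits and that have $S_\sigma\in\mathcal X$.

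A *rule* assigns a scenario $a^\sigma\in\mathcal U$ to each $\sigma\in\Omega$, subject to the following condition. If two records begin with the same $t$ decisions, their scenarios agree in the $t$ coefficients revealed by these decisions. The *cost* of the rule at $\sigma$ is $c(S_\sigma)+a^\sigma(S_\sigma)$. Part (b) below is the minimax principle of Yao (1977).

**LEMMA 1.** *(a) For every rule and every policy, there is a record $\sigma$ that the policy produces in scenario $a^\sigma$.*

*(b) Let $\mathcal U$ be convex. If for every probability distribution on $\Omega$ some rule has expected cost at least $v$, then every policy has value at least $v$.*

*Both parts hold for policies that know $Wa$ from the start, provided that only rules with $Wa^\sigma$ independent of $\sigma$ are used.*

*Proof* (a) Choose any $\sigma_0$, and let $\sigma_{t+1}$ be the record produced in scenario $a^{\sigma_t}$. We claim that $\sigma_t$ and $\sigma_{t+1}$ coincide when truncated to length $t$. This is trivial for $t=0$. If it holds for $t$, the scenarios $a^{\sigma_t}$ and $a^{\sigma_{t+1}}$ give the policy the same first $t$ observations. The two runs then make the same next recorded decision, or both make none, which proves the claim for $t+1$. Hence $\sigma_n=\sigma_{n+1}$.

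(b) The rules form a nonempty compact convex set, on which each cost is affine. By the minimax theorem, some rule has cost at least $v$ at every record. Now apply (a).

Requiring $Wa^\sigma$ to be independent of $\sigma$ adds linear equations and makes the announcement identical in all runs, so both arguments still apply. □

### A.2. Transfers

Let $\mathcal U_L$ be laminar. Let $\mathcal T$ consist of its aggregates and all singletons, so that $\mathcal U_L$ is described by bounds $a_P^-\le a(P)\le a_P^+$, $P\in\mathcal T$. Introduce a dummy index $0$ that lies in no set and is never selected, and put $e_0=0$.

A *transfer* is a pair $\tau=(j,k)$ of distinct *endpoints* in $\{0,\dots,n\}$, with direction $g_\tau=e_j-e_k$. It *enters* a set that contains $j$ but not $k$, and *leaves* a set that contains $k$ but not $j$. For a vector $f$ indexed by transfers, let $Df=\sum_\tau f_\tau g_\tau$. Let ${\rm in}_P(f)$ and ${\rm out}_P(f)$ be the sums of $f_\tau$ over the transfers entering and leaving $P$. Then $(Df)(P)={\rm in}_P(f)-{\rm out}_P(f)$.

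For $a\in\mathcal U_L$, define

$$
\mathcal F(a)=\{f\ge0\mid {\rm in}_P(f)\le a_P^+-a(P),\ \ {\rm out}_P(f)\le a(P)-a_P^-,\ P\in\mathcal T\}.
$$

This set is convex and is closed under decreasing entries towards zero. Moreover, $a+Df\in\mathcal U_L$ for all $f\in\mathcal F(a)$.

**LEMMA 2.** *For $a,b\in\mathcal U_L$, there is $f\in\mathcal F(a)$ with $Df=b-a$ and ${\rm in}_{\{j\}}(f)+{\rm out}_{\{j\}}(f)=|b_j-a_j|$ for all $j\in[n]$.*

*Proof* Arrange $\mathcal T$ as a tree under inclusion, with the maximal sets attached to a root $0$. Send the signed flow $b(P)-a(P)$ from the parent of $P$ to $P$. Flow is conserved except at the root and the singletons. Decompose it into paths between these nodes that follow the direction of the flow, and let $f_{(j,k)}$ be the amount sent from $k$ to $j$. Then ${\rm in}_P(f)=(b(P)-a(P))_+$ and ${\rm out}_P(f)=(a(P)-b(P))_+$ for every $P\in\mathcal T$. □

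### A.3. Online Packing

The next lemma uses the exponential prices of Buchbinder and Naor (2009). Tröbst and Udwani (2024) obtain the same leading term for hypergraph matching, and Hathcock et al. (2024) develop related water levels for polymatroids.

**LEMMA 3.** *Consider the constraints $0\le y_e\le d_e$ and $y(P)\le\Gamma_P$, with finite $d,\Gamma\ge0$, where the sets $P$ form $r\ge2$ laminar families. Elements are offered one at a time, each at most once. There is an algorithm that starts from $y=0$, continuously raises only the variable of the current element, and remains feasible. At the end, $|y|\ge|y^*|/\rho(r)$ for every feasible $y^*$ supported on the offered elements.*

*Proof* Let $N$ be a large integer, $\omega_0=1/(r(1+\ln r))$, and $\omega_l=\omega_0(1+\delta)^l$, where $\delta$ is chosen so that $\omega_N=1$. For each family $i$, maintain a decomposition $y=\sum_{l=0}^{N-1}y^{i,l}$ into nonnegative vectors with $y^{i,l}(P)\le\Gamma_P/N$ for all sets $P$ of that family. Let $Z_{i,l}$ be the union of the sets for which this inequality is tight. Let $\ell_i(e)$ be the least $l$ with $e\notin Z_{i,l}$, or $N$ if there is none. These numbers never decrease.

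When $e$ is offered, raise $y_e$ and all $y_e^{i,\ell_i(e)}$ at the same rate, as long as $y_e<d_e$ and $\sum_i\omega_{\ell_i(e)}<1$. The latter condition implies $\ell_i(e)<N$ for all $i$, so the decompositions remain valid and $y$ remains feasible. It also implies $\sum_{i,l}\omega_l|y^{i,l}|\le|y|$.

Let $R$ be the set of offered elements that end with $y_e<d_e$. For $e\in R$,

$$
1\le\sum_i\omega_{\ell_i(e)}=r\omega_0+\delta\sum_i\sum_{l<\ell_i(e)}\omega_l\le r\omega_0+\delta\sum_{(i,l):\,e\in Z_{i,l}}\omega_l .
$$

By laminarity, $Z_{i,l}$ is a disjoint union of tight sets, so $y^*(Z_{i,l})\le N|y^{i,l}|$. Multiplying the display by $y_e^*$ and summing over $R$ gives $(1-r\omega_0)y^*(R)\le\delta N|y|$. The other offered elements contribute at most $|y|$ to $|y^*|$. Thus $|y^*|\le\big(1+\delta N/(1-r\omega_0)\big)|y|$. As $N\to\infty$, we have $\delta N\to\ln(1/\omega_0)$, and the factor tends to

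$$
1+\Big(1+\frac1{\ln r}\Big)\big(\ln r+\ln(1+\ln r)\big)<\rho(r). \qquad\square
$$

## Appendix B: Proofs for Laminar Signed Budget Uncertainty

### B.1. Proof of Theorem 1

Statement 1 implies statement 2 because $z_{\rm full}\le z_{\rm sel}\le z_{\rm stat}$.

Assume statement 3. Given a full-feedback record, list the selected indices chronologically, followed by the rejected indices in reverse chronological order. Let $a^\sigma$ be the marginal vector of this ordering. A selected index $j$ receives $h(S\cup\{j\})-h(S)$, where $S$ is the set selected before $j$. A rejected index $j$ receives $h([n]\setminus R)-h([n]\setminus(R\cup\{j\}))$, where $R$ is the set rejected before $j$. Neither value depends on later decisions, so this is a rule. Telescoping gives

$$
a^\sigma(S_\sigma)=h(S_\sigma). \tag{2}
$$

Statement 1 follows from Lemma 1(a).

Finally, suppose that the marginal vector of some ordering is not in $\mathcal U$, and let $S_1,\dots,S_n$ be the initial segments of that ordering. The continuous function $\max_t\,(h(S_t)-a(S_t))$ is positive on $\mathcal U$, so it is at least some $\varepsilon>0$ there. Let $\mathcal X$ contain all subsets and let $c(S)=M-h(S)$ for a constant $M$. Then $z_{\rm stat}=M$. The policy that selects indices in this order until $h(S_t)-a(S_t)\ge\varepsilon$, and rejects the rest, has value at most $M-\varepsilon$. Hence statement 2 fails. □

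### B.2. Proofs of Corollaries 1 and 2

Let $\mathcal U$ be laminar, fix an ordering, and let $a$ be the lexicographically largest point of $\mathcal U$ for it. Suppose that $b(S)>a(S)$ for an initial segment $S$ and some $b\in\mathcal U$. The vector $f$ of Lemma 2 is then positive on a transfer $\tau$ entering $S$. The point $a+f_\tau g_\tau$ lies in $\mathcal U$ and is lexicographically larger than $a$, a contradiction. Thus $a(S)=h(S)$ for every initial segment, so $a$ is the marginal vector and Theorem 1 applies.

If $\mathcal P$ is not laminar, there are $P,P'\in\mathcal P$ and indices $i\in P\cap P'$, $j\in P\setminus P'$, $k\in P'\setminus P$. Give these three coefficients the range $[0,1]$, fix all others at zero, and make the other aggregate bounds redundant. Impose $a_i+a_j\le1$ and $a_i+a_k\le1$. Let the feasible sets be $\{i\}$ and $\{i,j,k\}$, with deterministic costs $1$ and $0$. Then $z_{\rm stat}=2$. The policy that selects $i$, and adds $j$ and $k$ exactly when $a_i>1/2$, has value at most $3/2$.

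This settles selective and full feedback, and fixed-order feedback when $i$ precedes $j$ and $k$. Otherwise, assume by symmetry that $j$ comes first. Impose both constraints with equality, and take the feasible sets $\{i\}$ and $\{k\}$ with $c=0$. The static value is $1$. Observing $a_j$ determines $a_i$ and $a_k=1-a_i$, so $z_{\rm fix}\le1/2$. This proves Corollary 1.

For Corollary 2, use the rule of Appendix B.1 in every row. The proof of Lemma 1(a) applies unchanged when an observation is a column. By (2), it gives a scenario in which every row attains its worst case at the vector $x$ chosen by the policy. The pair $(x,y)$ chosen in that scenario is therefore feasible in all scenarios. □

## Appendix C: Proofs for Overlapping Aggregates

### C.1. Proof of Theorem 2

Apply Lemma 3 with $d=a^+-a^-$ and $\Gamma_P=a_P^+-\sum_{j\in P}a_j^-$, offering each index when it is selected. Setting $a^\sigma=a^-+y$ defines a rule. With $S=S_\sigma$, its cost is at least

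$$
c(S)+a^-(S)+\frac{h(S)-a^-(S)}{\rho(r)}\ge\frac{z_{\rm stat}}{\rho(r)} .
$$

Lemma 1(a) gives the upper bound.

The lower bound adapts a construction of Tröbst and Udwani (2024). For large $K$, let $q=\lceil\ln K\rceil$ and $T=\lceil(q-1)\ln(K/(q^2+q))\rceil$. Create an index $(t,B)$ with range $[0,1]$ for each $t\in[T]$ and each nonempty $B\subseteq[K]$, and order the indices by $t$. Aggregate $k$ consists of the indices with $k\in B$ and has upper bound $1$. Let $c=0$ and $\mathcal X=\{S\mid h(S)\ge T\}$, so that $z_{\rm stat}\ge T$.

The *load* of $k\in[K]$ is the sum of the coefficients selected so far in aggregate $k$. Starting from $A_1=[K]$, the policy acts as follows in round $t$.

1. It takes the $q\lfloor|A_t|/q\rfloor$ members of $A_t$ with the highest loads and splits them into $q$ blocks of equal size.
2. It selects $(t,B)$ for each of these blocks $B$ and rejects the other indices of the round.
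3. It discards the block with the lowest average load. The remaining blocks form $A_{t+1}$.

We have $|A_{t+1}|+q^2\ge(1-1/q)(|A_t|+q^2)$ and $1-1/q\ge e^{-1/(q-1)}$. Hence $|A_t|\ge q$ for $t\le T$, and all rounds can be carried out. The $T$ discarded blocks are disjoint, so the final set belongs to $\mathcal X$.

Trimming and discarding do not decrease the average load, and step 2 raises it by $1/q$ times the cost of the round. Loads never exceed $1$, so the total cost is at most $q$. The policy respects the fixed order and uses only selected coefficients. The gap is thus at least $T/q\ge\ln K-1-\ln(q^2+q)$ in all three models. □

### C.2. Proof of the Upper Bound in Theorem 3

We use the following theorem of Lewis (1978), which is the case $p=1$ of the existence of Lewis weights (see also Cohen and Peng 2015). *If nonzero vectors $u_1,\dots,u_N$ span a finite-dimensional real space $V$, there is an inner product on $V$ such that $\sum_i\langle u_i,y\rangle u_i/\|u_i\|=y$ for all $y\in V$.*

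Let $\beta=z_{\rm stat}$, which we may assume to be positive. Fix a distribution on the selective-feedback records, and write $S=S_\sigma$. We construct two rules with constant $Wa^\sigma$ and show that one of them has large expected cost.

*Step 1: the mean scenario.* Choose $b^\sigma\in\mathcal U$ with $b^\sigma(S)=h(S)$. These scenarios need not form a rule. Let $\hat a=\mathbb E\,b^\sigma\in\mathcal U$ and $q_j=\mathbb P(j\in S)$. The first rule always uses $\hat a$. Its expected cost is

$$
C_1=\mathbb E\,c(S)+\sum_jq_j\hat a_j .
$$

Apply Lemma 2 to $\hat a$ and $b^\sigma$ to obtain $f^\sigma\in\mathcal F(\hat a)$, and let $\bar f=\mathbb E f^\sigma$. Then $\bar f\in\mathcal F(\hat a)$ and $D\bar f=0$. If $|\xi_\tau|\le\bar f_\tau/2$ for all $\tau$, then $0\le\xi+\bar f/2\le\bar f$, and therefore

$$
\hat a+D\xi=\hat a+D(\xi+\bar f/2)\in\mathcal U_L. \tag{3}
$$

*Step 2: cheap transfers.* Call an index $j$ *heavy* if $q_j>1/(16K)$. By Lemma 2 and $b^\sigma\ge0$, the transfers with endpoint $j\in[n]$ have total $\bar f$-mass

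$$
\mathbb E|b_j^\sigma-\hat a_j|=2\,\mathbb E(\hat a_j-b_j^\sigma)_+\le2\hat a_j .
$$

Hence the transfers with a heavy endpoint have total $\bar f$-mass at most $32KC_1$.

Call a transfer *light* if $\bar f_\tau>0$ and it has no heavy endpoint. Let $v_\tau=Wg_\tau$, and let $V\subseteq\mathbb R^K$ be the span of the $v_\tau$ of the light transfers. Lewis's theorem, applied to the vectors $\bar f_\tau v_\tau$, gives an inner product on $V$ with

$$
\sum_{\tau\text{ light}}\bar f_\tau\frac{\langle v_\tau,y\rangle}{\|v_\tau\|}v_\tau=y\quad(y\in V),\qquad\quad\sum_{\tau\text{ light}}\bar f_\tau\|v_\tau\|=\dim V\le K. \tag{4}
$$

Terms with $v_\tau=0$ are omitted from these sums, and the second identity is the trace of the first.

Call a light transfer *cheap* if $\|v_\tau\|\le4K/\beta$. By (4), the light transfers that are not cheap have total $\bar f$-mass at most $\beta/4$. Let $G_\sigma$ be the sum of $f_\tau^\sigma$ over the cheap transfers entering $S$. Then

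$$
\beta\le c(S)+b^\sigma(S)\le G_\sigma+c(S)+\hat a(S)+\sum_{\tau\text{ not cheap}}f^\sigma_\tau .
$$

All terms on the right are nonnegative, so the inequality between the two ends persists with $\min\{G_\sigma,\beta\}$ in place of $G_\sigma$. Taking expectations,

$$
\mathbb E\min\{G_\sigma,\beta\}\ge\tfrac34\beta-(32K+1)C_1. \tag{5}
$$

*Step 3: the reserve.* For $R\subseteq[n]$, let $w(R)$ be the sum of $\bar f_\tau\|v_\tau\|$ over the light transfers with an endpoint in $R$. A light transfer has an endpoint in $S$ with probability at most $1/(8K)$. Thus $\mathbb E\,w(S)\le1/8$ by (4), and

$$
\mathbb P\big(w(S)>1/2\big)\le1/4. \tag{6}
$$

Suppose that $w(R)\le1/2$. Let $M$ be the operator in (4) with the sum restricted to the transfers that have no endpoint in $R$. The omitted part is positive semidefinite with trace $w(R)$, so $M$ is invertible and $\|M^{-1}\|\le2$. Given $z\in V$, set $\zeta_\tau=-\bar f_\tau\langle v_\tau,M^{-1}z\rangle/\|v_\tau\|$ for the transfers appearing in $M$, and $\zeta_\tau=0$ for all others. Then

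$$
WD\zeta=-z,\qquad|\zeta_\tau|\le2\bar f_\tau\|z\|,\qquad(D\zeta)_j=0\quad(j\in R). \tag{7}
$$

If $V=\{0\}$, we simply take $\zeta=0$.

*Step 4: the second rule.* The constraints defining $\mathcal F(\hat a)$ are packing constraints on sets of transfers. The family $\mathcal T$ splits into $L+1$ subfamilies of pairwise disjoint sets. A transfer enters at most one set of each subfamily and leaves at most one. Lemma 3 therefore applies to $\mathcal F(\hat a)$ with $r=2L+2$ and redundant individual bounds. Put $\rho=\rho(2L+2)$.

We maintain the vector $f$ of that algorithm and a second vector $\xi$, both initially zero. The current scenario is

$$
a=\tfrac12(\hat a+Df)+\tfrac12(\hat a+D\xi). \tag{8}
$$

When index $j$ is selected, let $R$ be the set selected so far, including $j$. If $w(R)>1/2$, nothing changes. Otherwise, we do the following before revealing $a_j$.

1. Offer all cheap transfers $(j,k)$ with $k\notin R$ to the algorithm. Stop the algorithm permanently as soon as $|f|$ reaches $\beta/(16K)$.
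2. Let $\Delta$ be the resulting increase of $f$. Add to $\xi$ the vector $\zeta$ of (7) for $z=WD\Delta$.

This update preserves $Wa=W\hat a$. It depends only on the selections so far, and it changes no previously revealed coefficient. Since only cheap transfers are offered, $z\in V$ and $\|z\|\le4K|\Delta|/\beta$. Summing over all updates,

$$
|\xi_\tau|\le2\bar f_\tau\cdot\frac{4K}{\beta}\cdot\frac{\beta}{16K}=\frac{\bar f_\tau}2 .
$$

By (3) and $f\in\mathcal F(\hat a)$, both vectors averaged in (8) lie in $\mathcal U_L$. Hence $a\in\mathcal U$ throughout, and the final scenarios form a rule.

*Step 5: its cost.* We have ${\rm out}_{\{j\}}(f)\le\hat a_j$ and $\hat a+D\xi\ge0$, so (8) gives $a_j\ge{\rm in}_{\{j\}}(f)/2$. Every offered transfer $(j,k)$ has $j\in S$. Thus $a(S)\ge|f|/2$.

Suppose that $w(S)\le1/2$. Then either the algorithm was stopped, or every cheap transfer entering $S$ was offered. The restriction of $f^\sigma$ to these transfers lies in $\mathcal F(\hat a)$, so in both cases

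$$
|f|\ge\min\Big\{\frac{\beta}{16K},\frac{G_\sigma}{\rho}\Big\}\ge\frac{\min\{G_\sigma,\beta\}}{\max\{16K,\rho\}} .
$$

By (5) and (6), the expected cost $C_2$ of the second rule satisfies

$$
2\max\{16K,\rho\}\,C_2\ge\tfrac12\beta-(32K+1)C_1 .
$$

Finally, $\rho\le2\ln(2L+2)+3\le16K+2\ln(L+1)$, which yields

$$
\beta\le\big(128K+2+8\ln(L+1)\big)\max\{C_1,C_2\}.
$$

The distribution was arbitrary, so Lemma 1(b) completes the proof. □

### C.3. Proof of the Lower Bound in Theorem 3

The claim is trivial for $K<7$. Otherwise, let $k\ge2$ be the largest integer with $2^{k+1}-1\le K$, and put $N=2^k-1$ and $\gamma=2^{k-2}>K/16$. Let $H$ be the $0/1$ matrix of inner products modulo $2$ between the nonzero vectors of $\mathbb F_2^k$. Counting the solutions of one or two linear equations gives $H\mathbf 1=2\gamma\mathbf 1$ and $H^2=\gamma(I+\mathbf 1\mathbf 1^\top)$.

Take coefficient vectors $s,v\in[0,1]^N$ and $t\in[0,\gamma]^N$ with the $2N+1\le K$ aggregate constraints

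$$
\mathbf 1^\top s=1,\qquad v+Hs=\mathbf 1,\qquad t+Hv=\gamma\mathbf 1 .
$$

They imply $t=\gamma s$, and every $s$ in the unit simplex extends to a scenario. Let $c=0$. A feasible solution selects all entries of $s$, no entry of $v$, and one entry of $t$. Then $z_{\rm stat}=1+\gamma$. Selecting $s$ first and then the smallest entry of $t$ costs at most $1+\gamma/N\le4/3$. The gap exceeds $3K/64>K/22$. □

### C.4. Proof of Theorem 4

We first bound the total weight of the indices whose changes cannot be compensated by later indices.

**LEMMA 4.** *Let $p_1,\dots,p_n\in\{0,1\}^K$ and $w_1,\dots,w_n\ge0$. Call $j$ exposed if $w_j<1$ and $p_j$ cannot be written as $\sum_{i>j}\xi_ip_i$ with $|\xi_i|\le w_i$. The exposed indices have total weight at most $\Lambda=56K\ln(6K)$.*

*Proof* For exposed $j$, let $Y_j$ be independent Bernoulli variables with means $\pi_j=w_j/8$. For other $j$, put $Y_j=\pi_j=0$. Let $\Pi=\sum_j\pi_j$ and $Z_j=\sum_{i\ge j}Y_ip_i$. Entropy and mutual information are measured in nats.

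For exposed $j$, separation gives a vector $y$ with $y^\top p_j=1>\sum_{i>j}w_i|y^\top p_i|$. Then $\mathbb E|y^\top Z_{j+1}|\le1/8$, so $|y^\top Z_{j+1}|<1/2$ with probability at least $3/4$. The event $y^\top Z_j\ge1/2$ therefore has probability at least $3/4$ if $Y_j=1$ and at most $1/4$ if $Y_j=0$. When $\pi_j>0$, the law of $Z_j$ given $Y_j=1$ thus has total variation distance at least $(1-\pi_j)/2\ge7/16$ from the law of $Z_j$. By Pinsker's inequality,

$$
I(Y_j;Z_j)\ge2\pi_j(7/16)^2\ge\pi_j/3 .
$$

By the chain rule and independence, the entropy of $Z_1$ equals $\sum_jI(Y_j;Z_j)\ge\Pi/3$.

Each coordinate of $Z_1$ is a nonnegative integer with mean at most $\Pi$. Its entropy is at most that of the geometric distribution with mean $\Pi$, hence at most $1+\ln(1+\Pi)$. Using $\ln u\le u-1$ with $u=(1+\Pi)/(6K)$, we obtain

$$
\Pi\le3K\big(1+\ln(1+\Pi)\big)\le\tfrac12(1+\Pi)+3K\ln(6K).
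$$

Thus $\Pi\le7K\ln(6K)$, and the total weight is $8\Pi\le\Lambda$. □

*Upper bound.* Let $\beta=z_{\rm stat}>0$, fix a distribution on the fixed-order records, and define $S$, $b^\sigma$, and $\hat a$ as in Appendix C.2. Let

$$
m_j=\mathbb E(b_j^\sigma-\hat a_j)_+=\mathbb E(\hat a_j-b_j^\sigma)_+\le\min\{a_j^+-\hat a_j,\ \hat a_j-a_j^-\}.
$$

Let $p_j\in\{0,1\}^K$ indicate the aggregates containing $j$. Put $\lambda=2\Lambda/\beta$ and apply Lemma 4 with $w_j=\lambda m_j$. Call $j$ *large* if $w_j\ge1$, and *cheap* if it is neither large nor exposed. The random variable $B=\sum_{j\text{ exposed}}(b_j^\sigma-\hat a_j)_+$ has mean at most $\Lambda/\lambda=\beta/2$.

The rule starts from $a=\hat a$. When a cheap index $j$ is selected, it raises $a_j$ by $\delta_j=(a_j^+-\hat a_j)/2$, truncated so that the sum of all raises is at most $1/(2\lambda)$. It then writes $p_j=\sum_{i>j}\xi_ip_i$ with $|\xi_i|\le\lambda m_i$ and subtracts $\delta_j\xi_i$ from each later $a_i$. For all other indices, put $\delta_j=0$.

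The aggregate sums and the earlier coefficients do not change. The corrections to $a_i$ total at most $m_i/2$ in absolute value, so the individual bounds hold. This is therefore a rule, and $a_j\ge\hat a_j/2+\delta_j$ for all $j$.

If $S$ contains a large index, or if the raises total $1/(2\lambda)$, the cost is at least $1/(2\lambda)$. Otherwise, it is at least

$$
c(S)+\tfrac12\hat a(S)+\tfrac12\sum_{j\in S\text{ cheap}}(a_j^+-\hat a_j)\ge\tfrac12(\beta-B).
$$

Costs are nonnegative and $\lambda\beta\ge1$, so in both cases the cost is at least $(\beta-B)/(2\lambda\beta)$. Its expectation is at least $1/(4\lambda)=\beta/(8\Lambda)$. Lemma 1(b) gives the bound.

*A device for lower bounds.* Take *target* coefficients $t\in[0,1]^N$ with the aggregate constraint $\mathbf 1^\top t=1$. For a set $T$ of targets, a *sensor* is a new coefficient $s\in[0,1]$ with the aggregate constraint $s+t(T)=1$. Feasible solutions select one target and no sensor, and $c=0$. Every point of the simplex extends to a scenario, so $z_{\rm stat}=1$. We put the sensors first in the order. Under fixed-order or full feedback, the policy learns every sensed sum $t(T)$ at no cost by rejecting them.

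*Lower bound.* We use a version of the detecting matrices of Lindström (1965) and Cantor and Mills (1966). Let $k=\lfloor\log_2(K-1)\rfloor$. The targets are the pairs $(B,l)$ with $B\subseteq[k]$ and $0\le l<|B|$, so $N=k2^{k-1}$. Order them by decreasing $|B|$ and, for the same $B$, by decreasing $l$.

For each target, choose a collection $\mathcal E_{B,l}$ of $2^l$ subsets of $B$ of even size. For each $A\subseteq[k]$, add a sensor for $T_A=\{(B,l)\mid A\cap B\in\mathcal E_{B,l}\}$. This uses $2^k+1\le K$ aggregates. From the sensors, the policy computes

$$
F(B)=\sum_{A\subseteq[k]}(-1)^{|A\cap B|}\,t(T_A).
$$

If $B\not\subseteq B'$, then $t_{B',l}$ has coefficient zero in $F(B)$, because toggling an element of $B\setminus B'$ in $A$ pairs terms of opposite sign. The coefficient of $t_{B,l}$ is $2^{k-|B|+l}$. Targets with $B'\supsetneq B$ come earlier in the order. Hence, just before deciding on $(B,l)$, the policy knows

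$$
r_{B,l}=\sum_{l'\le l}2^{l'-l}t_{B,l'}\ \ge\ t_{B,l}.
$$

The $N$ numbers $r_{B,l}$ sum to at most $2$. The policy selects the first target with $r_{B,l}\le2/N$. The gap is at least $N/2=k2^{k-2}\ge kK/8$. □

### C.5. Proof of Theorem 5

Partition the indices that lie in some aggregate into classes according to the aggregates containing them. There are $N\le2^K-1$ classes, and we may assume $N\ge1$. For each class $C$, choose a scenario maximizing $a(C)$, and let $\Gamma_C$ be this maximum minus $\sum_{j\in C}a_j^-$. Let $\hat a$ be the average of the $N$ scenarios.

Let $\mathcal U'$ consist of the vectors within the individual bounds that satisfy $a(C)=\hat a(C)$ for all classes. This is a laminar subset of $\mathcal U$. With $d=a^+-a^-$ and $C_0$ the set of indices in no aggregate, its worst-case function is

$$
h'(S)=a^-(S)+d(S\cap C_0)+\sum_C\min\{d(S\cap C),\Gamma'_C\},
$$

where $\Gamma'_C=\sum_{j\in C}(\hat a_j-a_j^-)\ge\Gamma_C/N$. The same expression with $\Gamma_C$ in place of $\Gamma'_C$ bounds $h(S)$ from above, so $h'\ge h/N$. Every policy for $\mathcal U$ is a policy for $\mathcal U'$. By Corollary 1, its value is at least $\min_{S\in\mathcal X}(c(S)+h'(S))\ge z_{\rm stat}/N$.

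For the lower bound, use the device of Appendix C.4 with targets indexed by $v\in\{0,1\}^{K-1}$ and one sensor for each set $\{v\mid v_i=1\}$. Suppose that the undecided targets form a subcube in which the first $i-1$ bits are fixed. All other targets have been rejected and observed. Sensor $i$ and the total $1$ then determine the sums over the two halves of the subcube given by bit $i$. The policy rejects the half with the larger sum. After $K-1$ rounds, one target remains, and its coefficient is at most $2^{-(K-1)}$. □
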